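# Least Frobenius norm updating and the deterministic complexity of finding stationary points without derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract:** Powell conjectured that least Frobenius norm updating can provide adequate quadratic models of a function of $n$ variables from far fewer than $n^2$ function values. We prove a sharp statement of this kind for the task of making the gradient of a possibly nonconvex function at most $\varepsilon$. A deterministic method is presented that uses exact function values only through such updates, each one having $2n+1$ freshly chosen interpolation points. Let the second derivative matrix have Lipschitz constants $L$ and $\Lambda$ in the spectral and trace norms, on a convex neighbourhood of the initial level set, and let the available decrease be at most $\Delta$. Then, for small $\varepsilon$, the method requires $\mathcal O(n\Delta L^{1/6}\Lambda^{1/3}\varepsilon^{-3/2})$ values, plus a term of order $\varepsilon^{-7/6}$ that depends on the error of the first model. Thus a factor $n^{1/3}$ in the best previous bound is replaced by $(\Lambda/L)^{1/3}$. The same method has a bound for every Schatten norm. When the first model has exact second derivatives, $\varepsilon$ is small, and $n$ exceeds a fixed power of $\Delta L^{1/2}\varepsilon^{-3/2}$, we prove for each Schatten norm that no deterministic method is better in the worst case by more than a constant factor. Both results hold without the factor $n$ for methods that use gradients.

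## 1. Introduction

Suppose that a smooth function $F$ of $n\ge2$ variables is available only through its values, and that we seek a point where $\|\nabla F\|\le\varepsilon$. Many algorithms for this task work with a quadratic model $Q$, whose second derivative matrix we call $G$. Powell (2004) revises the model by making the Frobenius norm of the change to $G$ as small as possible, subject to $m$ interpolation conditions, a typical choice being $m=2n+1$. He observes that high accuracy is reached from fewer function values than a quadratic has coefficients. He conjectures that suitable models can be obtained from fewer than $\mathcal O(n^2)$ values, by analogy with the work of Broyden, Dennis and Moré (1973). His supporting argument is a Pythagorean identity that holds when $F$ is quadratic.

For general $F$, the second derivatives move while they are being learnt. We ask how many function values are needed to keep up with them, and whether any other use of the values could be better.

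We let $\|\cdot\|$ denote Euclidean and spectral norms. For $1\le p\le\infty$, we let $\|X\|_p$ be the $\ell_p$ norm of the eigenvalues of the symmetric matrix $X$, so $p=1$ and $p=2$ give the trace and Frobenius norms. The starting point $x_0$ and a symmetric matrix $G_0$ are data. Our assumptions are as follows.

**(A1)** $F(x_0)-\inf F\le\Delta$.

**(A2)** $F$ is twice differentiable on a convex set $\mathcal D$ that contains all points within distance $(\varepsilon/L)^{1/2}$ of the level set $\{x:F(x)\le F(x_0)\}$. Further, for some $\Lambda\ge L>0$ and all $x,y\in\mathcal D$,
$$\|\nabla^2F(x)-\nabla^2F(y)\|\le L\|x-y\|,\qquad \|\nabla^2F(x)-\nabla^2F(y)\|_p\le\Lambda\|x-y\|. \tag{1.1}$$

**(A3)** $\|G_0-\nabla^2F(x_0)\|_p\le\sigma$.

The first part of (1.1) implies the second with $\Lambda=n^{1/p}L$, so the second part adds a parameter but no restriction. We write
$$S=1+\Delta L^{1/2}\varepsilon^{-3/2}\qquad\text{and}\qquad\rho=\Lambda/L. \tag{1.2}$$
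Then $S$ is the order of the number of steps of the regularized Newton method of Nesterov and Polyak (2006), which is optimal in high dimensions when exact second derivatives are supplied (Carmon, Duchi, Hinder and Sidford, 2020).

Under (A1)–(A3), our method finds the required point from
$$\mathcal O\Big(n\,\big\{\rho S^3+\sigma S^2/\sqrt{L\varepsilon}\,\big\}^{p/(2p+1)}\Big) \tag{1.3}$$
function values. The implied constant is absolute, and the exponent means $1/2$ when $p=\infty$. The method is not told $p$, $\Lambda$ or $\Delta$, so all these bounds apply to it at once. For fixed $L$, $\Lambda$, $\Delta$ and $\sigma$, and for $\varepsilon\le1$, they give the following orders.

| Norm in which $\Lambda$ and $\sigma$ are fixed | Function values |
|---|---|
| Trace | $n\,\varepsilon^{-3/2}$ |
| Frobenius | $\min\{n\,\varepsilon^{-9/5},\ n^{7/6}\varepsilon^{-3/2}\}$ |
| Spectral | $\min\{n\,\varepsilon^{-9/4},\ n^{4/3}\varepsilon^{-3/2}\}$ |

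In the first row, Newton's rate is attained at the price of a bounded number of difference gradients per Newton step. This row includes all functions $F(x)=M^{-1}\sum_{i=1}^M f_i(a_i^Tx)$ with $\|a_i\|\le1$, $|f_i''|\le1$ and $|f_i'''|\le1$ that satisfy (A1), because $G_0=0$ gives $L=\Lambda=\sigma=1$. If gradients are available, then the factor $n$ is dropped from (1.3). Hence $\mathcal O(\varepsilon^{-3/2})$ gradients suffice for these functions, in every dimension.

We also prove a converse. When $\sigma=0$, $S$ is large and $n$ is at least a constant times $S^7$, the least worst-case number of function values of any deterministic method has exactly the order
$$n\,\min\big\{(\rho S^3)^{p/(2p+1)},\ S^{3/2}\big\}. \tag{1.4}$$
The corresponding statement for gradients, without the factor $n$, needs only a dimension that is proportional to the number of gradients.

The earlier bounds with Newton's dependence on $\varepsilon$ come from recalculating the whole second derivative matrix. Doing so on every step costs about $n^2S$ values (Cartis, Gould and Toint, 2012), and doing so occasionally gives $n^2+n^{3/2}S$ (Doikov and Grapiglia, 2025). The best such bound known to us is $n+n^{1/3}S$ gradients, and hence $n^2+n^{4/3}S$ values. It is due, apart from logarithms, to Adil, Bullins, Sidford and Zhang (2025); see also the method of Chen et al. that is described by Mokhtari and Patitucci (2026). The leading term of (1.3) for $p=1$ is $n\rho^{1/3}S$ with $1\le\rho\le n$, so its order is never worse, and it can be better by the factor $n^{1/3}$.

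For a Lipschitz gradient, accelerated methods need $\mathcal O(\varepsilon^{-7/4})$ gradients (Li and Lin, 2023), and our method has this bound too. The quasi-Newton method of Jiang, Mokhtari and Patitucci (2025) needs $\mathcal O(n^{1/4}\varepsilon^{-13/8})$. Liu et al. (2023) obtain the order $\varepsilon^{-5/3}$, apart from logarithms, when $\|\nabla^2F\|_1$ is bounded. The bounds of Chaudhry, Scheinberg and Sun (2026) for interpolation methods in Powell's style are of order $\varepsilon^{-2}$, under weaker smoothness assumptions. Lower bounds for exact values of convex functions are given by Kerger (2026) and Dorn et al. (2026).

Section 2 contains the key to the upper bound. It shows that two consecutive updates, the second being directed by the first, reduce the trace norm of the error by the size of the observed discrepancy. The method is described in Section 3, and (1.3) is proved in Section 4. Section 5 constructs a difficult objective function, which is used in Section 6 to establish (1.4). Section 7 discusses the limitations of the results.

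## 2. A trace norm property of the updating method

We fix the numbers
$$r=\sqrt{\varepsilon/(6L)}\qquad\text{and}\qquad\mu=Lr, \tag{2.1}$$
and we assume that some bound $\Gamma_0\ge\|G_0-\nabla^2F(x_0)\|$ is known. It affects only the spacing of the points, so it may be very crude.

Let $z$ be a point whose neighbourhood of radius $r$ lies in $\mathcal D$, and let $d$ be a unit vector. We complete $d_1=d$ to an orthonormal basis $d_1,\ldots,d_n$, and we set
$$\Gamma=\Gamma_0+\|G-G_0\|_2+L\|z-x_0\|,\qquad h=\frac{\mu r}{2\sqrt n\,(\Gamma+\mu)}. \tag{2.2}$$
Then $\Gamma\ge\|G-\nabla^2F(z)\|$ and $h\le r/(2\sqrt n)$. The operation $\mathcal U(z,d)$ replaces $Q$ by the quadratic $Q^+$ that minimizes $\|G^+-G\|_2$, subject to interpolation of $F$ at the $2n+1$ points
$$z,\qquad z+hd_i,\qquad z+hd_1+hd_i,\qquad i=1,\ldots,n. \tag{2.3}$$

**Lemma 1:** Let $\Pi=I-dd^T$. The new model is unique, and it satisfies
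$$\|\nabla Q^+(z)-\nabla F(z)\|\le\tfrac12\mu r,\qquad\|(G^+-\nabla^2F(z))\,d\|\le\tfrac12\mu. \tag{2.4}$$
Moreover, there is a symmetric matrix $\widetilde G$ with
$$G^+-\widetilde G=\Pi(G-\widetilde G)\Pi\qquad\text{and}\qquad\|\widetilde G-\nabla^2F(z)\|\le\mu. \tag{2.5}$$

**Proof:** For any $G^+$, the first $n+1$ conditions define the constant and linear terms. The other conditions are then equivalent to
$$d_1^TG^+d_i=\frac{F(z+hd_1+hd_i)-F(z+hd_1)-F(z+hd_i)+F(z)}{h^2},\qquad i=1,\ldots,n.$$
They fix the first row and column of $G^+$ in the chosen basis. The least change leaves the other elements alone, so $\Pi G^+\Pi=\Pi G\Pi$.

The right hand side above is the mean of $d_1^T\nabla^2F(z+ahd_1+bhd_i)\,d_i$ over $0\le a,b\le1$. It differs from $d_1^T\nabla^2F(z)d_i$ by at most $Lh$. Therefore $e=(G^+-\nabla^2F(z))d$ has norm at most $\sqrt nLh\le\mu/2$. The symmetric matrix $\widetilde G=\nabla^2F(z)+ed^T+d(\Pi e)^T$ satisfies $\widetilde Gd=G^+d$, which gives (2.5).

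Finally, interpolation at $z$ and $z+hd_i$ and Taylor's theorem provide
$$|d_i^T(\nabla Q^+(z)-\nabla F(z))|\le\tfrac12h\max\{\Gamma,Lh\}+\tfrac16Lh^2\le h(\Gamma+\mu).$$
The first part of (2.4) follows from (2.2). $\square$

If gradients are available, we may instead take $\nabla Q^+(z)=\nabla F(z)$, $G^+d=\{\nabla F(z+hd)-\nabla F(z)\}/h$ and $\Pi G^+\Pi=\Pi G\Pi$. This is the symmetric Broyden formula. It costs two gradients, and (2.4) and (2.5) remain true.

**Lemma 2:** Let $B$ be a symmetric matrix with $\|\nabla^2F(z)-B\|\le\gamma+\mu$, and put $\gamma'=\gamma+2\mu$. Then any operation $\mathcal U(z,d)$ increases $\|G-B\|_1$ by at most $2\gamma'$. Further, let $\mathcal U(z,d)$ change $G$ to $G'$, let $\xi=(G'-G)d$, and let $d'$ be a unit vector orthogonal to $d$ such that $\xi$ is in the span of $d$ and $d'$. If $\mathcal U(z,d')$ then changes $G'$ to $G''$, we have
$$\|G''-B\|_1\le\|G-B\|_1-\|\xi\|+5\gamma'. \tag{2.6}$$

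**Proof:** We write $E=G-B$ and $Z=\widetilde G-B$, so $\|Z\|\le\gamma'$. Equation (2.5) becomes
$$G'-B=\Pi E\Pi+(dd^TZ+\Pi Zdd^T). \tag{2.7}$$
The bracket is a sum of two matrices of rank at most one, so its trace norm is at most $2\gamma'$. This proves the first assertion.

Let $P=dd^T+d'd'^T$. Two applications of (2.7) give
$$\|G''-B\|_1\le\|(I-P)E(I-P)\|_1+4\gamma'.$$
The block diagonal matrix $PEP+(I-P)E(I-P)$ is the average of $E$ and $(2P-I)E(2P-I)$, and $2P-I$ is orthogonal. Hence
$$\|PEP\|_1+\|(I-P)E(I-P)\|_1\le\|E\|_1.$$
Equation (2.7) also implies $\xi=Zd-Ed$, and we have $P\xi=\xi$. Thus $\|PEP\|_1\ge\|PEd\|\ge\|\xi\|-\gamma'$, and (2.6) follows. $\square$

Inequality (2.6) is useful because it holds for the norm and not its square. A movement of $B$ costs only the trace norm of the movement, however large the current error may be. Trace potentials occur in the analysis of other quasi-Newton methods, for instance by Rodomanov and Nesterov (2021), but there $G$ is kept above $\nabla^2F$. No such ordering is needed here.

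The second update cannot be omitted. Let $E=ue_{k+1}^T+e_{k+1}u^T$, where $u=k^{-1/2}(e_1+\cdots+e_k)$ and the $e_i$ are coordinate vectors. For a quadratic $F$, single updates along $e_1,\ldots,e_k$ have discrepancies that sum to $\sqrt k$, although $\|E\|_1=2$.

## 3. The minimization procedure

Our use of midpoint gradients and their averages is taken from Cutkosky, Mehta and Orabona (2023). Its combination with quasi-Newton predictions and trust region subproblems follows Jiang, Mokhtari and Patitucci (2025), and the steps are of the extragradient type of Korpelevich (1976). Learning a matrix from rejected steps is an idea of Jiang, Jin and Mokhtari (2023). What is new here is the updating of Section 2, and the rule that balances rejected against accepted steps.

The calculation starts with any model that has $G=G_0$, and the model is never reset. The work is divided into *cycles*, each having a base point $x$, the first base point being $x_0$. A cycle makes *attempts* with $T=1,2,4,\ldots$, until one succeeds.

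An attempt begins by setting $y=x$, $v=0$, $K=4\mu T^2$ and $\mathcal B=\{s:\|s\|\le r/T\}$. Each of its iterations has four steps.

1. Set $z=y+\frac12v$, and apply $\mathcal U(z,e_1)$. Let $Q$ be the resultant model and $G$ its second derivative matrix.
2. Let $s$ minimize $2Q(y+\frac12s)+\frac14K\|s-v\|^2$ over $\mathcal B$, and set $w=y+\frac12s$.
3. Choose a unit vector $d$ such that $s-v$ is a multiple of $d$. Apply $\mathcal U(z,d)$ and then $\mathcal U(z,d')$, with $G'$, $\xi$ and $d'$ as in Lemma 2.
4. If $\|\xi\|>K$, the iteration is *rejected*, and $y$ and $v$ are unchanged. Otherwise it is *accepted*. In that case set $g=\nabla Q(z)+G'(w-z)$, replace $y$ by $y+s$, and replace $v$ by the projection $v^+$ of $v-2g/K$ onto $\mathcal B$.

The attempt fails as soon as $T$ of its iterations have been rejected, and it succeeds as soon as $T$ have been accepted. After a success, we let $\bar g$ and $\bar w$ be the averages of $g$ and $w$ over those $T$ accepted iterations. If $\|\bar g\|\le4\mu r$, the method stops and returns $\bar w$. Otherwise the final $y$ is the base point of the next cycle.

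An iteration uses at most $3(2n+1)$ function values. Its other work consists of one trust region subproblem and, if the bases are given by Householder reflections, $\mathcal O(n^2)$ operations.

**Lemma 3:** Let the base point satisfy $F(x)\le F(x_0)$. If the cycle stops the method, then $\|\nabla F(\bar w)\|\le\varepsilon$. If it provides a new base point $y$, then $\|y-x\|\le r$ and $F(y)\le F(x)-Lr^3$.

**Proof:** All the points $y$, $z$ and $w$ are within distance $r$ of $x$, so Lemma 1 is applicable. We consider an accepted iteration, and we put $q=\nabla Q(w)$ and $\eta=2/K$. Since $w-z=\frac12(s-v)$ is a multiple of $d$, the acceptance test gives
$$\eta\|g-q\|=\tfrac12\eta\,\|\xi\|\,\|s-v\|\le\|s-v\|. \tag{3.1}$$
For every $u\in\mathcal B$, the first order conditions for $v^+$ and for $s$ imply
$$\eta\,g^T(v^+-u)\le(v-v^+)^T(v^+-u),\qquad\eta\,q^T(s-v^+)\le(v-s)^T(s-v^+).$$
Inequality (3.1) implies
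$$\eta\,(g-q)^T(s-v^+)\le\tfrac12\|s-v\|^2+\tfrac12\|s-v^+\|^2.$$
The sum of these three inequalities is
$$\eta\,g^T(s-u)\le\tfrac12\|v-u\|^2-\tfrac12\|v^+-u\|^2.$$
We add over the accepted iterations, using the initial value $v=0$, and we choose $u\in\mathcal B$ to minimize $\bar g^Tu$. Thus we find
$$\sum g^Ts\le-r\|\bar g\|+\tfrac14K(r/T)^2=-r\|\bar g\|+\mu r^2. \tag{3.2}$$

Next, (2.4), (1.1) and $\|w-z\|\le r$ provide $\|g-\nabla F(w)\|\le\frac32\mu r$. The midpoint rule has the error bound
$$|F(y+s)-F(y)-\nabla F(w)^Ts|\le L\|s\|^3/24.$$
Hence each accepted iteration increases $F(y)$ by at most $g^Ts+2\mu r^2/T$. It follows from (3.2) that the final $y$ satisfies
$$F(y)\le F(x)-r\|\bar g\|+3\mu r^2.$$
This gives the stated decrease when $\|\bar g\|>4\mu r$.

The mean of $\|w-\bar w\|^2$ is at most $r^2$. By expanding $\nabla F$ about $\bar w$, we deduce that the mean of $\nabla F(w)$ is within $\frac12\mu r$ of $\nabla F(\bar w)$. Therefore, if the method stops, then $\|\nabla F(\bar w)\|\le\|\bar g\|+2\mu r\le6\mu r=\varepsilon$. $\square$

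## 4. The number of function values

By Lemma 3, all base points are in the initial level set, and the number of cycles is at most $1+\Delta/(Lr^3)\le15S$. Our main estimate compares the second derivatives at the base points with an arbitrary sequence of matrices, which the method does not know.

**Theorem 1:** Assume (A1) and the first part of (1.1) on the set $\mathcal D$ of (A2). Then the method returns a point with $\|\nabla F\|\le\varepsilon$ after $J\le15S$ cycles. Let their base points be $x_0,\ldots,x_{J-1}$, let $B_0,\ldots,B_{J-1}$ be any symmetric matrices, and put
$$\gamma=\max_j\|\nabla^2F(x_j)-B_j\|,\qquad V=\|G_0-B_0\|_1+\sum_{j=1}^{J-1}\|B_j-B_{j-1}\|_1.$$
Then the total number of iterations satisfies
$$N\le61\,J\,(1+\gamma/\mu)^{1/2}+7\,J^{2/3}\,(V/\mu)^{1/3}. \tag{4.1}$$

**Proof:** We prove (4.1) at the end of every iteration, letting $J$ count the cycles that have been begun. The choice $B_j=\nabla^2F(x_j)$ makes the right hand side bounded, so termination follows.

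During the cycle with base point $x_j$, Lemma 2 holds with $B=B_j$. The three updates of an iteration therefore increase $\|G-B_j\|_1$ by at most $7\gamma'-\|\xi\|$. A change of cycle increases this norm by at most $\|B_{j+1}-B_j\|_1$. Since the norm is never negative, summation over all iterations gives
$$\sum\|\xi\|\le V+7(\gamma+2\mu)N. \tag{4.2}$$

Let $T_j$ be the latest value of $T$ in the $j$-th cycle. That cycle has at most $4T_j$ iterations. If $T_j\ge2$, then its previous attempt had $T_j/2$ rejections, each with $\|\xi\|>\mu T_j^2$. Hence (4.2) and $J\le N$ imply
$$\sum_jT_j^3\le J+\frac2\mu\sum\|\xi\|\le\frac{2V}\mu+29\Big(1+\frac\gamma\mu\Big)N.$$
Hölder's inequality provides $N^3\le64J^2\sum_jT_j^3$. Thus either $N^3\le256J^2V/\mu$ or $N^2\le3712J^2(1+\gamma/\mu)$, and both alternatives give (4.1). $\square$

From now on, $c$ and $C$ denote positive absolute constants, whose values may change from line to line.

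**Theorem 2:** Let (A1)–(A3) hold for some $p\in[1,\infty]$. Then
$$N\le C\,\big\{\rho S^3+\sigma S^2/\sqrt{L\varepsilon}\,\big\}^{p/(2p+1)}. \tag{4.3}$$
The method uses at most $3(2n+1)N$ function values, or at most $6N$ gradients in its gradient version.

**Proof:** Let $X_0=\nabla^2F(x_0)-G_0$ and $X_j=\nabla^2F(x_j)-\nabla^2F(x_{j-1})$ for $j\ge1$. Then $\sum_j\|X_j\|_p\le W$, where $W=\sigma+\Lambda rJ$. We set
$$k=(J^2W/\mu)^{p/(2p+1)},$$
noting that $W/\mu\ge J$ implies $k\ge J$.

We write $X_j=X_j'+X_j''$, where $X_j'$ is the part of the spectral decomposition whose eigenvalues exceed $k^{-1/p}\|X_j\|_p$ in modulus. Then
$$\|X_j''\|\le k^{-1/p}\|X_j\|_p\qquad\text{and}\qquad\|X_j'\|_1\le k^{1-1/p}\|X_j\|_p.$$
In Theorem 1 we choose $B_j=G_0+X_0'+\cdots+X_j'$, which gives $\gamma\le k^{-1/p}W$ and $V\le k^{1-1/p}W$. Equivalently, $J^2\gamma/\mu\le k^2$ and $J^2V/\mu\le k^3$. Hence $N\le61J+68k\le129k$, and (4.3) follows from $J\le15S$. $\square$

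Other choices of $B_j$ recover the bounds that are mentioned in Section 1. If $\|\nabla^2F-G_0\|$ is bounded on the level set, then $B_j=G_0$ gives $N=\mathcal O(\varepsilon^{-7/4})$. If $\|\nabla^2F-G_0\|_1$ is bounded there, then $B_j=\nabla^2F(x_j)$ gives $N=\mathcal O(\varepsilon^{-5/3})$.

## 5. A difficult objective function

We construct a chain of $\ell=2^H$ links that have to be discovered in order, each link requiring $T$ discoveries, where $1\le T^2\le\ell$. Chains of this kind are due to Carmon, Duchi, Hinder and Sidford (2020, 2021), and chains of blocks are used by Zhou (2026). Two further features are needed here. The third derivatives must be small even in the trace norm, and the second derivatives at the starting point must reveal nothing.

Let $\mathcal L$ be the Laplacian matrix of a path with $3T$ vertices, and let $A=I+T^2\mathcal L$. Let $a$ and $b$ be the unit vectors in $\mathcal R^{3T}$ that are positive and constant on the first $T$ and on the last $T$ vertices, respectively, and zero elsewhere.

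Each column $f=A^{-1}e_j$ is nonnegative and sums to one. For $i<j$, the sum of the first $i$ equations of $Af=e_j$ is $T^2(f_{i+1}-f_i)=f_1+\cdots+f_i$. It implies $f_i\le f_{i+1}\le(1+3/T)f_i$, and there is a similar relation on the other side of $j$. Therefore every element of $A^{-1}$ is at least $e^{-9}/(3T)$. Using $A\succeq I$ too, we obtain
$$c_0\le u^TA^{-1}u'\le1,\qquad u,u'\in\{a,b\},\qquad\text{where }c_0=e^{-9}/3. \tag{5.1}$$
Link $j$ has variables $y_j\in\mathcal R^{3T}$, the input $\alpha_j=a^Ty_j$ and the output $\beta_j=b^Ty_j$.

We couple the links through a binary tree, which ensures that the total weight of the active nonlinear terms is bounded. Let $\Theta=3/c_0$. Let $\omega$ be a fixed smooth nondecreasing function that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $\Phi\ge0$ be a fixed smooth nondecreasing function whose derivative has compact support and equals $\Theta$ on $[-1,\Theta+1]$. Put $\lambda_s=2^{s/20}$.

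For $\lambda\ge\lambda_s$, we define a function $\Psi_{s,\lambda}$ of the inputs of $2^s$ consecutive links and of all their outputs except the last. We start with $\Psi_{0,\lambda}=-\lambda^2\Phi(\alpha/\lambda)$, and we use the recursion
$$\Psi_{s+1,\lambda}=\{1-\omega(\beta/R)\}\,\Psi^{\rm left}+\omega(\beta/R)\,\{\Psi^{\rm right}-D_s\}-\Omega(\beta). \tag{5.2}$$
Here $\Psi^{\rm left}$ is $\Psi_{s,\lambda_s}$ for the first half of the links, $\Psi^{\rm right}$ is $\Psi_{s,\lambda}$ for the second half, and $\beta$ is the last output of the first half. The remaining terms are $R=2^{2s/5}\lambda$, $D_s=\sup|\Psi_{s,\lambda_s}|$, and the function $\Omega$ that is given by
$$\Omega(0)=0,\qquad\Omega'(\beta)=\Theta\,\beta\;\omega(2\beta/\lambda_s)\,\{1-\omega(\beta/(2R))\}. \tag{5.3}$$
We set $\Psi=\Psi_{H,\lambda_H}$. We let $|D^k\Psi|$ denote the sum of the moduli of all its $k$-th partial derivatives with respect to the $\alpha_j$ and $\beta_j$.

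**Lemma 4:** The function $\Psi$ has the following properties.

(i) $\Psi\le0$, $\;|\Psi|+|D\Psi|+|D^2\Psi|\le C\ell$, and $|D^3\Psi|\le C$.

(ii) On the set where $\beta_j\le\frac12$ for all $j\ge i$, the value of $\Psi$ depends only on $\alpha_1,\ldots,\alpha_i$ and $\beta_1,\ldots,\beta_{i-1}$.

(iii) If $\|Ay_j+\nabla_{y_j}\Psi\|\le1$ for every $j$, then $\beta_\ell\ge2$.

**Proof:** The sign of $\Psi$ follows by induction. Definition (5.3) gives
$$0\le\Omega\le CR^2,\qquad0\le\Omega'\le CR,\qquad|\Omega''|\le C,\qquad|\Omega'''|\le C/\lambda_s.$$
Hence (5.2) implies
$$\sup|\Psi_{s,\lambda}|\le C\lambda^22^{4s/5}+D_0+\cdots+D_{s-1}.$$
The case $\lambda=\lambda_s$ is $D_s\le C2^{9s/10}+D_0+\cdots+D_{s-1}$, which yields $D_s\le C2^s$.

For $k=0,1,2$, let $m_k(s)$ be the supremum of $\lambda^{k-2}|D^k\Psi_{s,\lambda}|$ over the variables and over $\lambda\ge\lambda_s$. Let $m_3(s)$ be the supremum of $|D^3\Psi_{s,\lambda}|$. We have shown that $m_0(s)\le C2^s$. Because the two weights in (5.2) sum to one, Leibniz's rule gives
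$$m_k(s+1)\le m_k(s)+C\sum_{i<k}2^{-2(k-i)s/5}\,m_i(s)+C\,v_k(s),\qquad k=1,2,3,$$
where $v_1=2^{2s/5}$, $v_2=1$ and $v_3=2^{-s/20}$. We deduce in turn that $m_1(s)\le C2^{3s/5}$, $m_2(s)\le C2^{s/5}$ and $m_3(s)\le C$. This proves (i).

Property (ii) also follows by induction. If link $i$ is in the first half, then $\beta\le\frac12$ and (5.2) reduces to $\Psi^{\rm left}$. Otherwise the variables in question occur only in $\Psi^{\rm right}$.

For (iii), put $\phi_j=-\partial\Psi/\partial\alpha_j$ and $\psi_j=-\partial\Psi/\partial\beta_j$. These numbers are nonnegative, because $\Psi^{\rm right}-D_s\le\Psi^{\rm left}$ in (5.2). The hypothesis states that $Ay_j$ is within distance one of $\phi_ja+\psi_jb$. Therefore (5.1) provides
$$\beta_j\ge c_0(\phi_j+\psi_j)-1,\qquad-1\le\alpha_j\le\phi_j+\psi_j+1. \tag{5.4}$$

We descend the tree from its root, through nodes whose weight in $\Psi$ is exactly one. At such a node, the value $\beta=\beta_j$ in (5.2) satisfies $\psi_j\ge\Omega'(\beta)$. If $\lambda_s\le\beta\le2R$, then $\Omega'(\beta)=\Theta\beta$, and (5.4) gives $\beta\ge3\beta-1$, which is impossible. So either $\beta<\lambda_s\le R$ and the left child has weight one, or $\beta>2R$ and the right child has weight one.

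Thus we reach a link $i$ whose term $-\lambda^2\Phi(\alpha_i/\lambda)$ has weight one. If $\alpha_i\le(\Theta+1)\lambda$, then $\phi_i=\Theta\lambda$. Otherwise (5.4) gives $\phi_i+\psi_i\ge\Theta\lambda$. In both cases $\beta_i\ge3\lambda-1\ge2\lambda$.

Suppose that the descent made a left turn, and consider the last one. At that node, $\beta$ is $\beta_i$, and the scale that is passed down to link $i$ is $\lambda=\lambda_s$. The turn requires $\beta_i<\lambda_s$, which is a contradiction. Hence $i=\ell$. $\square$

We now write the $n$ variables as $(t,x)\in\mathcal R\times\mathcal R^{n-1}$, the starting point being the origin. Let $k=3T\ell$, and let $U$ have orthonormal columns $u_1,\ldots,u_k\in\mathcal R^{n-1}$. We identify $(y_1,\ldots,y_\ell)$ with $U^Tx$, so $\Psi$ becomes a function of $x$. Let $\widehat{\mathcal L}$ be block diagonal with $\ell$ copies of $\mathcal L$, and let
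$$M=T^2U\widehat{\mathcal L}U^T-Y. \tag{5.5}$$
The symmetric matrix $Y$ is a small correction that is chosen in Section 6.

Put $R_0=C_1\ell$, where $C_1$ is a sufficiently large absolute constant. Let $\zeta(x)\in[0,1]$ be a smooth radial nonincreasing function that is $1$ for $\|x\|\le R_0$, is $0$ for $\|x\|\ge80T^2R_0$, and satisfies
$$\zeta+\tfrac12x^T\nabla\zeta\ge-1/(20T^2). \tag{5.6}$$
Such a function is obtained by rounding the corners of $\min\{1,\,2(R_0/\|x\|-1/(40T^2))_+\}$. Finally, let $\tau(0)=0$ and $\tau'(t)=-1+2\,\omega(t/(4\ell))$. The objective function is
$$F(t,x)=\tau(t)+\tfrac12\|x\|^2+\zeta(x)\Big\{\tfrac12\,\omega(t/\ell)\,x^TMx+\omega(t/(2\ell))\,\Psi(x)\Big\}. \tag{5.7}$$
As $t$ increases, the quadratic term is switched on slowly, and then so is the coupling of the links.

**Lemma 5:** Assume $\|Y\|\le1/(2R_0)$ and $\|Y\|_1\le CT^2k$. There are absolute constants $C_0\ge1$ and $0<\varepsilon_0\le\frac12$ with the following properties.

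(i) $F(0)-\inf F\le C_0\ell$, and $\nabla^2F(0)$ is independent of $U$ and $Y$. The set $\mathcal D=\{(t,x):\|x\|\le R_0\}$ contains all points within distance one of the initial level set.

(ii) On $\mathcal D$, the matrix $\nabla^2F$ has the Lipschitz constant $C_0$ in the spectral norm, and the constant $C_0\max\{1,(T\ell)^{2+1/p}/\ell^3\}$ in the norm $\|\cdot\|_p$.

(iii) Every point with $\|\nabla F\|\le\varepsilon_0$ has $\|x\|\le R_0$ and $\beta_\ell\ge2$.

**Proof:** We have $-\frac14I\preceq M\preceq5T^2I$ and $\tau\ge-8\ell$. Hence $F\ge\frac14\|x\|^2-C\ell$. Moreover, $F=-t+\frac12\|x\|^2$ near the origin. These remarks give (i).

On $\mathcal D$ we have $\zeta=1$. Consider the derivative of $\nabla^2F$ along a unit vector. The terms $\tau$ and $\omega(t/(2\ell))\Psi$ contribute a matrix of trace norm at most $C$. This follows from Lemma 4(i), because $t$, the $\alpha_j$ and the $\beta_j$ are orthonormal coordinates.

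The term in $M$ contributes a matrix that is confined to the row and column of $t$. It has rank at most two, and its norm is at most
$$C\big(\|M\|/\ell+\|Mx\|/\ell^2+|x^TMx|/\ell^3\big)\le CT^2/\ell\le C.$$
The only other contribution is a multiple of $M$, with coefficient at most $C/\ell$. Now $\|M\|\le5T^2$ and $\|M\|_1\le CT^2k$ imply $\|M\|_p\le CT^2k^{1/p}$, so (ii) is true.

If $\|x\|\ge R_0$, then (5.6) and Lemma 4(i) provide
$$x^T\nabla_xF\ge\tfrac34\|x\|^2-C\ell-C\ell\|x\|\ge\tfrac12\|x\|^2,$$
by the choice of $C_1$. Therefore a point with $\|\nabla F\|\le\varepsilon_0$ has $\|x\|<R_0$. There are three cases.

- If $t\le2\ell$, then $\nabla_xF=(I+\omega(t/\ell)M)x$, so $\|x\|\le2\varepsilon_0$. It follows that $\partial F/\partial t\le-1+C\varepsilon_0^2T^2/\ell$, which is impossible when $\varepsilon_0$ is small.
- If $2\ell\le t\le4\ell$, then $\Psi\le0$ gives $\partial F/\partial t\le-1$, which is also impossible.
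- If $t\ge4\ell$, then $\nabla_xF=x+Mx+\nabla\Psi$ and $\|Yx\|\le\frac12$. Multiplication by $U^T$ gives the hypothesis of Lemma 4(iii). $\square$

## 6. The lower bound

A deterministic method may evaluate $F$ anywhere, may perform any calculations, and may return any point. It is given $p$, $L$, $\Lambda$, $\Delta$, $\varepsilon$, $x_0$ and the exact matrix $G_0=\nabla^2F(x_0)$.

**Theorem 3:** There are absolute constants $c$ and $C$ with the following property. Let $p\in[1,\infty]$, $\rho\ge1$ and $S\ge C$, and put
$$N_*=\min\big\{(\rho S^3)^{p/(2p+1)},\ S^{3/2}\big\}.$$
Consider a deterministic method that achieves $\|\nabla F\|\le\varepsilon$ for all smooth functions that satisfy (A1)–(A3) with $\sigma=0$.

(a) If the method uses only function values and $n\ge CS^7$, then it requires at least $c\,nN_*$ values in the worst case.

(b) If it receives values and gradients and $n\ge CN_*$, then it requires at least $c\,N_*$ evaluations in the worst case.

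**Proof:** We work with the function (5.7), and we rescale at the end. The vectors $u_1,\ldots,u_k$ are chosen in order while the method runs. We call $u_i$ a *middle vector* if it belongs to the middle third of its link, so there are $T\ell$ middle vectors. We regard the returned point as one more evaluation, and we add dummy evaluations if the method stops early. The *query* of an evaluation at $(t,x)$ is the vector $x$.

For part (b), we set $Y=0$. We allow one evaluation just before each middle vector is chosen, and we answer it just afterwards. Each $u_i$ is taken orthogonal to all earlier queries and earlier columns, which is possible if $n>4T\ell$. By Lemma 4(ii) and the tridiagonal form of $\widehat{\mathcal L}$, each value and gradient depends only on columns that have been chosen already. All $T\ell$ queries have $\beta_\ell=0$, so Lemma 5(iii) shows that none of them achieves $\|\nabla F\|\le\varepsilon_0$.

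For part (a), we assume $n\ge C\ell^7$, and we allow $\lfloor n/4\rfloor$ evaluations just before each middle vector is chosen. Now there may be many more queries than variables, so new columns cannot be orthogonal to them. We keep the old answers correct by making least Frobenius norm changes to $M$.

Let $P_i$ be the orthogonal projection, in the Frobenius inner product, onto the span of the matrices $xx^T$, where $x$ runs through the queries that precede the choice of $u_i$. Let $E_1,\ldots,E_{\nu_i}$ be an orthonormal basis of this span, which extends the previous basis. Thus $\nu_i\le nk$.

We draw $u_i$ uniformly from the unit vectors that are orthogonal to $u_1,\ldots,u_{i-1}$ and to
$$E_lu_{i-1},\qquad\nu_{i-1}<l\le\nu_i. \tag{6.1}$$
They form the sphere of a subspace of dimension at least $n/2$. We define
$$M_i=T^2\big\{\widehat{\mathcal L}_{ii}\,u_iu_i^T+\widehat{\mathcal L}_{i,i-1}(u_iu_{i-1}^T+u_{i-1}u_i^T)\big\},\qquad Y=\sum_{i=1}^kP_iM_i,$$
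the terms in $u_0$ being absent. Then (5.5) is $M=\sum_i(M_i-P_iM_i)$.

If the query $x$ precedes $u_i$, then $x^T(M_i-P_iM_i)x=0$. Hence the final value of $x^TMx$ is known when the query is made. We answer a query that is made during link $j$ by formula (5.7), with zero in place of $\beta_j,\ldots,\beta_\ell$ and $\alpha_{j+1},\ldots,\alpha_\ell$. It remains to show that, with positive probability, these answers are correct and $Y$ satisfies the conditions of Lemma 5.

First consider a query with $\zeta(x)\ne0$, which implies $\|x\|\le C\ell^2$. For any later column $u_i$, concentration on the sphere gives
$$\Pr\big\{|u_i^Tx|>1/(2\sqrt T)\big\}\le2\exp(-cn/\ell^5).$$
There are at most $nk^2$ such pairs, so with probability at least $3/4$ none of these events occurs. In that case a query of this kind during link $j$ has $\beta_j,\ldots,\beta_\ell\le\frac12$, and its answer is correct by Lemma 4(ii). The answers to queries with $\zeta(x)=0$ are always correct.

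Next we estimate $Y$. Let $\overline M_i$ be the mean of $M_i$, conditional on everything that precedes the drawing of $u_i$. It is $T^2\widehat{\mathcal L}_{ii}$ times an orthogonal projection divided by its rank, so $\|\overline M_i\|_2\le CT^2/\sqrt n$.

For a uniform unit vector $u$ in dimension $d$, the variance of $u^TEu$ is at most $2\|E\|_2^2/d^2$. Thus the conditional variance of each $u_i^TE_lu_i$ is at most $8/n^2$. The product $u_i^TE_lu_{i-1}$ has conditional mean zero, and it vanishes for the indices in (6.1). For $l\le\nu_{i-1}$, the matrix $E_l$ is fixed before $u_{i-1}$ is drawn, so
$$\mathbb E\,(u_i^TE_lu_{i-1})^2\le(2/n)\,\mathbb E\,\|E_lu_{i-1}\|^2\le4/n^2.$$
Summation over $l$ gives $\mathbb E\,\|P_i(M_i-\overline M_i)\|_2^2\le CT^4k/n$. These matrices are martingale differences, and hence
$$\mathbb E\,\|Y\|_2^2\le2\,(CT^2k/\sqrt n)^2+2k\cdot CT^4k/n\le CT^4k^2/n.$$
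With probability at least $3/4$, therefore, $\|Y\|_2\le CT^2k/\sqrt n$. This implies $\|Y\|_1\le\sqrt n\,\|Y\|_2\le CT^2k$. It also implies $\|Y\|\le1/(2R_0)$, because $T^2k\ell\le3\ell^{7/2}$ and $n\ge C\ell^7$.

We fix an outcome in which both events occur. Since the method is deterministic, it behaves on the resultant function exactly as in the simulation. Each of its $T\ell\lfloor n/4\rfloor$ queries has $\zeta(x)=0$ or $\beta_\ell\le\frac12$. By Lemma 5(iii), none of them achieves $\|\nabla F\|\le\varepsilon_0$.

Finally we choose the parameters. Let $\ell$ be the greatest power of two that does not exceed $(\varepsilon_0/C_0)^{3/2}(S-1)$, and let
$$T=\Big\lfloor\ell^{-1}\min\big\{(\rho\ell^3)^{p/(2p+1)},\ \ell^{3/2}\big\}\Big\rfloor.$$
Then $1\le T^2\le\ell$, $\;(T\ell)^{2+1/p}/\ell^3\le\rho$, and $cN_*\le T\ell\le N_*$.

We multiply the variables by $\kappa=\{C_0\varepsilon/(\varepsilon_0L)\}^{1/2}$ and the function values by $\kappa\varepsilon/\varepsilon_0$. Gradients are then multiplied by $\varepsilon/\varepsilon_0$ and third derivatives by $L/C_0$. Lemma 5 shows that the new function satisfies (A1) and (A2), and its initial second derivative matrix is known in advance. The proof is complete. $\square$

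When $\sigma=0$, Theorem 2 gives both terms of $N_*$, the second being its case $p=\infty$. Thus Theorems 2 and 3 establish the order (1.4).

## 7. Discussion

The results give a precise form to Powell's conjecture. For fixed smoothness constants and accuracy, least Frobenius norm updating with $m=2n+1$ needs a number of function values that grows only linearly with $n$. In the setting of Theorem 3, no deterministic use of the values is better by more than a constant factor.

They also support his view that the models need not become accurate. The proof never shows that $G$ is close to $\nabla^2F$. It shows only that the discrepancies which obstruct progress are paid for by the variation of $\nabla^2F$ along the path. Although the update is defined by the Frobenius norm, it is the trace norm that controls this payment.

The upper bound has some limitations. Our method is not Powell's software, and we prove nothing about that software. It replaces all of its interpolation points on each update, their spacing is small, the values are exact, and $L$ is supplied. No numerical experiments have been made, and the constants have not been optimized. It would be valuable to retain inequality (2.6) when only one point is replaced at a time.

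The lower bound applies to deterministic methods in high dimensions, and its functions satisfy (1.1) on the set $\mathcal D$, as in (A2), but not necessarily outside it. We have not shown that the term in $\sigma$ is necessary. We also leave open the case when $n$ is fixed and $\varepsilon$ tends to zero. Randomized methods need a separate study, because their bounds can depend on the trace of $\nabla^2F$ instead of on $n$ (Yue, Yang, Fang and Lin, 2023).
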